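# Random-Order Coach Reservation: Tight Loss Bounds for a Fixed Number of Coaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coach reservation problem, groups ask for seats on consecutive legs of a train ride, and each group must be rejected or placed in a single coach on arrival. We study the random order model without fairness constraints, with $m$ coaches, $d$ legs, and groups that fill at most a fraction $\delta$ of a coach. Cardonha and Raghunathan state a competitive ratio that tends to $1-\ln 2\approx0.307$ as $\delta\to0$, and results for general packing problems give $1-O(\sqrt{\delta\log d})$. We present a policy with ratio
$$1-O\Big(\sqrt\delta+\delta\,\frac{\log d}{\log\log d}\Big)$$
for every $m$. For each fixed $m$, we prove that this loss, capped at one, is optimal up to a constant factor. The loss therefore has the same order as on a single leg until $d$ is about $\delta^{-1/\sqrt\delta}$, which is impossible for general packing constraints. Our bounds also show that, for fixed $m$ and $\delta$, no positive ratio holds for all line lengths, contrary to the earlier statement.

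## 1 Introduction

This article concerns the coach reservation problem (CRP) of Cardonha and Raghunathan (2024). A train with $m$ coaches travels over $d$ legs. Each request specifies a group size, an itinerary and a fare. The railway company either rejects the request or seats the whole group in one coach for its whole itinerary, and the decision is final. Overbooking is forbidden, and the company maximizes revenue.

The problem comes from the Shinkansen system, where groups are much smaller than coaches. Let $\delta$ be the largest fraction of a coach that one group can occupy. We ask how much revenue an online policy must lose when the requests are arbitrary but arrive in random order, and how this loss depends on $\delta$ and $d$.

### 1.1 Technical Background and Challenges

CRP is a special case of the vector multiple knapsack problem, for which Naori and Raz (2019) obtain the ratio $1/(4d+2)$. Theorem 1 of Cardonha and Raghunathan (2024) states the asymptotic ratio $1-\ln(2-\delta)/(1-\delta)$, regardless of $d$. However, the proof of their Lemma 2 applies an estimate for a fixed leg to the fullest leg, which is random. Section 5 shows that some dependence on $d$ is unavoidable.

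For small groups, the strongest guarantee we know is the ratio $1-O(\sqrt{\delta\log d})$ of Kesselheim et al. (2018). It holds for general packing problems, and for those it is optimal (Agrawal et al., 2014). An improvement must therefore use the fact that itineraries are intervals.

There are two difficulties. First, a long itinerary is likely to contain some leg whose demand is $\sqrt{\log d}$ standard deviations above its mean, and we cannot afford a safety margin of that size. Second, the acceptance rule has to be learned from past requests, and a linear program with $d$ constraints can overfit them.

### 1.2 Contributions of this work

Let $\rho^*$ be the best competitive ratio of a randomized policy that may reject any request, and put $\Lambda=\ln(16d)/\ln\ln(16d)$. We prove that there are absolute constants $c,C>0$ with
$$c\,\min\Big\{1,\ \sqrt{\frac{\delta}{m}}+\frac{\delta\Lambda}{m}\Big\}\ \le\ 1-\rho^*\ \le\ C\big(\sqrt\delta+\delta\Lambda\big).$$
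The right inequality is Theorem 1 and the left one is Theorem 2. For each fixed $m$, they give
$$1-\rho^*=\Theta\big(\min\{1,\sqrt\delta+\delta\Lambda\}\big).$$

In particular, a loss of $\varepsilon$ is attainable once $1/\delta$ is of order $\varepsilon^{-2}+\varepsilon^{-1}\Lambda$, whereas general packing requires order $\varepsilon^{-2}\log d$. The constant $C$ is large, so Theorem 1 is informative only for very small $\delta$. We do not determine the optimal dependence on $m$.

## 2 Literature Review

For one leg and groups of equal size, CRP is the multiple-choice secretary problem. With $b$ places, its optimal loss is $\Theta(1/\sqrt b)$ (Kleinberg, 2005). For one place and many legs, it is the secretary problem for interval scheduling. There, Im and Wang (2011) prove an impossibility bound of order $\log d/\log\log d$ using nested intervals (see also Göbel et al., 2014). Chawla et al. (2019) study intervals with many places, known distributions and adversarial order. They obtain a constant ratio when the capacity is logarithmic, together with impossibility bounds that scale with the capacity. Our hard instance for long lines adapts this family of constructions.

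Several elements of our policy have earlier sources.

- Learning in phases of doubling length appears in Kleinberg (2005) and Agrawal et al. (2014).
- Judging a request by its value in a scaled linear program is due to Kesselheim et al. (2018). Averaging a rule over subsamples is the bagging idea of Breiman (1996).
- Repairing a random set of intervals from left to right is used offline by Calinescu et al. (2011). Feng et al. (2025) use random discarding for reusable resources, where requests arrive in that order.
- Correcting past demand fluctuations over the remaining horizon is a standard device in revenue management (Jasin, 2014).
- Faw et al. (2026) bound the revenue on a rare overload by scaling it into a feasible solution, as we do in Remark 1.

## 3 Problem Description and Notation

Each of the $m$ coaches has $\omega$ seats, and groups have at most $\delta\omega$ passengers, where $\delta\le1$ and $\delta\omega$ is a positive integer. We take $\delta\omega$ seats as the unit. A coach then has capacity $B=1/\delta$, and request $r$ has a size $w_r\in(0,1]$, a fare $p_r\ge0$ and an interval of legs $\mathcal L(r)$. We write $r\ni\ell$ when $\ell\in\mathcal L(r)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

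### 3.1 Random Order Model

An adversary fixes a set $\mathcal R$ of $n$ requests, which arrive in uniformly random order. The policy knows $n$, $\delta$ and the train. It is $\rho$-competitive if its expected revenue is at least $\rho\,\mathrm{OPT}$ on every instance, where OPT is the best offline revenue.

The policy can draw $n$ uniform points in $[0,1]$, sort them, and use them as arrival times. We therefore assume that requests have independent uniform arrival times.

The *sweep order* $\prec$ sorts the requests by their first leg. Ties are broken by independent random labels, on which we condition throughout. For $\ell\in\mathcal L(r)$, let
$$T_r(\ell)=\{i\prec r:\ i\ni\ell\}.$$
These sets shrink as $\ell$ advances through $\mathcal L(r)$, so they form a chain. This is the property of intervals that we exploit.

### 3.2 Linear Relaxation

For $y\in[0,1]^{\mathcal R}$, define the revenue $p(y)=\sum_rp_ry_r$, the load $y(\ell)=\sum_{r\ni\ell}w_ry_r$ and the peak $\|y\|=\max_\ell y(\ell)$. Let $\mathrm{LP}(S,b)$ be the maximum of $p(y)$ over vectors supported on $S$ with $\|y\|\le b$. Then $\mathrm{OPT}\le\mathrm{LP}(\mathcal R,mB)$, and $\mathrm{LP}(S,ab)\ge a\,\mathrm{LP}(S,b)$ for $a\in[0,1]$. Put $L=\ln(dB^2)$.

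**Remark 1 (Rare overloads).** Let $y$ be random, with $\Pr[y(\ell)>b+au]\le e^{-u}$ for all legs $\ell$ and all $u\ge0$, where $a>0$. If $H\ge\max\{B,b+aL\}$, then
$$\mathbb E\big[p(y)\,\mathbf 1\{\|y\|>H\}\big]\le\frac{H+a}{B^3}\,\mathrm{LP}(\mathcal R,B).$$

*Proof.* If $\|y\|>B$, scaling gives $p(y)\le\|y\|\,\mathrm{LP}(\mathcal R,B)/B$. A union bound gives $\Pr[\|y\|>H+au]\le B^{-2}e^{-u}$. Integrating this tail proves the claim. ∎

## 4 An Online Policy for CRP

We first introduce a procedure that compares two samples of requests. We then describe the policy for one coach, analyze it, and extend it to $m$ coaches.

### 4.1 Sweeping the Line

Fix $M\ge1$. Let $K\ge0$ be the least integer with $4^K\ge\sqrt M$, and put
$$\epsilon=4^{-K},\qquad s_k=12(1-2^{-k})/\epsilon\quad(0\le k\le K).$$

An *$M$-sweep* receives a pair $(X_r,Y_r)\in[0,1]^2$ for each request. In a *trimming* sweep we set $U_r=X_r$, and in a *charging* sweep we set $U_r=Y_r/2$. In the sweep order, define recursively
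$$Z_r(\ell)=\sum_{i\in T_r(\ell)}D_i,\qquad \theta_r=4^k\epsilon,\qquad D_r=X_r-Y_r-\theta_rU_r.$$
Here $k$ is the largest index in $\{0,\dots,K\}$ with $\max_{\ell\in\mathcal L(r)}Z_r(\ell)>s_k$, and $k=0$ if there is none.

The *rate* $\theta_r$ lies in $[\epsilon,1]$ and depends only on $\mathcal L(r)$ and on the requests preceding $r$. It equals $1$ whenever some $Z_r(\ell)$ exceeds $48\sqrt M$. In a trimming sweep this forces $D_r\le0$, so on every leg
$$\sum_{r\ni\ell}(1-\theta_r)X_r\le\sum_{r\ni\ell}Y_r+49\sqrt M.\tag{1}$$

We use one elementary estimate repeatedly. Suppose that $X,Y\in[0,1]$ have the same mean $\nu$, and let $D=X-Y-\theta U$, with $U\in\{X,Y/2\}$ and a fixed $\theta\in[0,1]$. Then $D\le1$, $\mathbb ED\le-\theta\nu/2$ and $D^2\le X+\frac94Y$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb Ee^{\lambda D}\le1+\nu\lambda(4\lambda-\theta/2)\qquad(0\le\lambda\le1).\tag{2}$$

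Lemma 1 shows that the rates are small on average, however long the line is.

**Lemma 1 (Expected rate).** Reveal the pairs in the sweep order. Suppose that, given the past, $X_r$ and $Y_r$ have the same mean, and that this mean is at most a deterministic number $\mu_r$. Assume also that either

- (a) $\sum_{r\ni\ell}\mu_r\le M$ for every leg $\ell$, or
- (b) the pairs are independent and $\mu_r=\mathbb EX_r$.

Then $\mathbb E\theta_r\le C/\sqrt M$ for every $r$.

*Proof.* Fix $r$ and $1\le k\le K$. We consider only legs in $\mathcal L(r)$, drop the subscript from $T_r$ and $Z_r$, and bound $\Pr[\max_\ell Z(\ell)>s_k]$. The *mass* of a set $Q$ is $\mu(Q)=\sum_{i\in Q}\mu_i$. Call $\ell$ *heavy* if $\mu(T(\ell))\ge2^k/\epsilon^2$, and *light* otherwise.

Heavy legs occur only under (b). There, $D_i\le D_i':=X_i-Y_i-\epsilon U_i$, and the $D'_i$ are independent. By (2), each factor $\exp(\epsilon D_i'/16+\epsilon^2\mu_i/64)$ has mean at most one. Multiply these factors in an order in which every $T(\ell)$ is a prefix. The maximal inequality for nonnegative supermartingales gives
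$$\Pr[Z(\ell)>0\text{ for some heavy }\ell]\le e^{-2^k/64}.$$

For the light legs we use chaining. For $k\le h\le K$, put
$$a_h=2^{-h}/\epsilon,\qquad v_h=8^{-h}/\epsilon^2,\qquad\lambda_h=4^h\epsilon/32.$$
Then $\lambda_ha_h=2^h/32$, $\lambda_h^2v_h=2^h/1024$ and $a_K=v_K=2^K$.

Partition the light legs into level-$h$ cells according to $\lfloor\mu(T(\ell))/v_h\rfloor$. There are at most $16^h$ cells, and each level refines the previous one. Let $\pi_h\ell$ be the last leg in the cell of $\ell$. Then
$$T(\pi_k\ell)\subseteq\dots\subseteq T(\pi_K\ell)\subseteq T(\ell).$$
We bound the three kinds of terms in the resulting decomposition of $Z(\ell)$.

First, fix a light leg $\ell$ and follow $\exp(\lambda_k(z-s_{k-1}))$, where $z$ runs through the partial sums of $D_i$ over $T(\ell)$ in the sweep order. This quantity starts at or below one. When $z>s_{k-1}$, the next request has rate at least $4^{k-1}\epsilon=8\lambda_k$, so by (2) the quantity does not increase in expectation. Otherwise it is at most one, and its expected increase is at most $4\lambda_k^2\mu_i$. Its final mean is thus at most $1+4\lambda_k^22^k/\epsilon^2\le32^k$. Hence
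$$\Pr[Z(\ell)>s_{k-1}+4a_k]\le32^ke^{-2^k/8}.$$
We apply this bound to the at most $16^k$ legs of the form $\pi_k\ell$.

Second, for $k\le h<K$ there are at most $16^{h+1}$ differences $Z(\pi_{h+1}\ell)-Z(\pi_h\ell)$. Each is a sum of $D_i$ over a deterministic set of mass less than $v_h$. By (2), it exceeds $4a_h$ with probability at most
$$\exp(4\lambda_h^2v_h-4\lambda_ha_h)\le e^{-2^h/16}.$$

Third, within one level-$K$ cell, all differences $Z(\ell)-Z(\pi_K\ell)$ are at most the sum of $X_i$ over a single deterministic set of mass less than $2^K$. The conditional mean of $e^{X_i}$ is at most $e^{2\mu_i}$. So this sum exceeds $4a_K$ with probability at most $e^{-2^{K+1}}$.

If none of these events occurs, every light leg satisfies
$$Z(\ell)\le s_{k-1}+4a_k+4\sum_{h=k}^Ka_h\le s_k.$$
Therefore
$$\Pr\Big[\max_\ell Z(\ell)>s_k\Big]\le e^{-2^k/64}+512^ke^{-2^k/8}+\sum_{h\ge k}16^{h+1}e^{-2^h/16}\le C\,8^{-k}.$$
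It follows that $\mathbb E\theta_r\le\epsilon+C\epsilon\sum_{k\ge1}4^k8^{-k}\le C/\sqrt M$. ∎

As a first consequence, the value of a sampled linear program can be bounded without reference to $d$.

**Lemma 2 (Sampled relaxation).** Let $S$ contain each request independently with probability $a$, and let $ab\ge1$. Then
$$\mathbb E\,\mathrm{LP}(S,ab)\ge a\big(1-C/\sqrt{ab}\big)\,\mathrm{LP}(\mathcal R,b).$$

*Proof.* Let $y$ attain $\mathrm{LP}(\mathcal R,b)$. Run a trimming $ab$-sweep with $X_r=w_ry_r\mathbf 1\{r\in S\}$ and $Y_r=aw_ry_r$. By (1), the vector with entries $(1-\theta_r)y_r\mathbf 1\{r\in S\}$ has peak at most $ab+49\sqrt{ab}$. The rate $\theta_r$ is independent of whether $r\in S$. By Lemma 1(b), the vector has expected revenue at least $a(1-C/\sqrt{ab})\,p(y)$. Scaling it to peak at most $ab$ proves the claim. ∎

### 4.2 Description of the Algorithm

We describe the policy `Sweep` for one coach. Its parameters are
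$$\Delta=\sqrt B+\frac L{\ln B},\qquad B'=B-C_1\Delta,\qquad\kappa=\lceil B^{1/8}\rceil,\qquad N=n^2\lceil\ln(ndB)\rceil,$$
where the absolute constant $C_1\ge1$ is fixed in the proof of Theorem 1. Until then we assume
$$B\ge2^{24}\qquad\text{and}\qquad B'\ge B/2.\tag{3}$$
In particular, $\kappa\ge8$ and $L\le B\ln B$. The constants in Lemmas 3–5 do not depend on $C_1$.

The policy *selects* some requests and assigns a selected request whenever it fits. Selection never depends on the residual capacity.

There is one phase for each $t\in\{1/4,1/8,\dots\}$ with $t\ge B^{-1/2}$. Phase $t$ selects among the arrivals in $(2t,4t]$. It uses the *sample* $S$ of arrivals in $[0,t]$ and the *reference set* $A$ of arrivals in $(t,2t]$. Within this phase, put
$$M=8(tB+L),\qquad M_j=2^{-j}M,\qquad J=\lfloor\log_2(tB)\rfloor.$$

**Learning step.** Let $x(S')$ be an optimal solution of $\mathrm{LP}(S',tB'/2)$, chosen as a function of the set $S'$ alone.

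1. Independently for $\sigma=1,\dots,N$, split $S$ into $S'_\sigma$ and $S''_\sigma$ by fair coins. Put $g_r^\sigma=x_r(S'_\sigma\cup\{r\})$ for $r\notin S'_\sigma$, and $g^\sigma_r=0$ otherwise.

2. For each $\sigma$, let $\eta_r^\sigma$ be the rates of the trimming $M$-sweep with
$$X_r=\tfrac12w_rg_r^\sigma\mathbf 1\{r\in A\},\qquad Y_r=w_rg_r^\sigma\mathbf 1\{r\in S''_\sigma\}.$$

3. Define two vectors that vanish on $S$ and, for $r\notin S$, are given by
$$f_r=\frac1N\sum_\sigma g_r^\sigma,\qquad q_r^0=\frac1N\sum_\sigma(1-\eta_r^\sigma)g_r^\sigma.$$

4. Let $\Gamma(\ell)=\frac1N\sum_\sigma\sum_{r\in S''_\sigma,\,r\ni\ell}w_rg_r^\sigma$. If $\Gamma(\ell)>tB'/2+1$ for some leg, *cancel* the phase by resetting $f=q^0=0$.

**Packing step.** Starting at time $2t$, run epochs $j=0,\dots,J$, where epoch $j$ has length $2^{-j}t$. Divide each epoch into $\kappa$ equal *slots*. Each request has an independent uniform number $u_r\in[0,1]$. Put
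$$X_r^j=w_r\mathbf 1\{r\text{ arrives in epoch }j,\ u_r<q_r^j\},\qquad Y_r^j=2^{-j}w_rq_r^j\mathbf 1\{r\in A\}.$$
Let $X_r^{j,\phi}$ equal $X^j_r$ if $r$ arrives in slot $\phi$ of epoch $j$, and zero otherwise.

1. Slot $\phi$ *alarms* $r$ if, for some $\ell\in\mathcal L(r)$ and some suffix $Q$ of $T_r(\ell)$ in the sweep order,
$$\sum_{i\in Q}\Big(X_i^{j,\phi}-\frac{3}{2\kappa}Y_i^j\Big)>\kappa.\tag{4}$$

2. A request $r$ arriving in epoch $j$ is selected if $u_r<q_r^j$ and no earlier slot of that epoch alarms it.

3. After the epoch, let $\theta_r^j$ be the rates of the charging $M_j$-sweep on $(X_r^j,Y_r^j)$. Let $\alpha_r^j=1$ if some slot of the epoch alarms $r$, and $\alpha^j_r=0$ otherwise. Set
$$q_r^{j+1}=q_r^j(1-\theta_r^j)(1-\alpha_r^j).$$

Thus excess demand in one epoch is repaid by lower selection probabilities later in the phase. Requests that arrive outside all epochs are rejected.

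A request that has not yet arrived contributes zero to every sum needed for a current decision. The policy is therefore online. It uses a number of linear programs and arithmetic operations polynomial in $n$, $d$ and $B$.

### 4.3 Analysis of `Sweep`

Let $\mathcal H_t$ record the arrival times and the numbers $u_r$ of the requests arriving by time $t$, together with the splits of all phases $t'\le t$. It determines $S$, $f$ and whether phase $t$ is cancelled.

**Remark 2 (Predictability).** Given $\mathcal H_t$, the requests outside $S$ have independent arrival times, uniform on $(t,1]$. Reveal their times and their numbers $u_r$ in the sweep order. By induction, all the values $q_r^j$, $\theta_r^j$ and all alarms of $r$ are determined before $r$ is revealed. Conditionally on everything revealed before $r$, the variables $X_r^j$, $Y_r^j$ and $\kappa X_r^{j,\phi}$ have the common mean
$$\frac{2^{-j}t}{1-t}\,w_rq_r^j.\tag{5}$$

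Lemma 3 shows that the learned rule fits the reference set and retains almost all of the value $\Pi:=\mathrm{LP}(\mathcal R,B')$. By (3), $\Pi\ge\mathrm{LP}(\mathcal R,B)/2$.

**Lemma 3 (Learned rule).** On every leg, $\sum_{r\in A,\,r\ni\ell}w_rq_r^0\le tB'+100\sqrt M$. Moreover, if $G$ is the event $t\|f\|\le3M/4$, then
$$\mathbb E\,p(f)\le\Pi,\qquad\mathbb E\big[\mathbf 1_G\,p(q^0)\big]\ge(1-t)\big(1-C/\sqrt{tB}\big)\Pi.$$

*Proof.* The first claim is trivial if the phase is cancelled. Otherwise it follows by averaging (1) over $\sigma$.

For the revenue, ignore cancellation at first. Fix $\sigma$ and put $y_r=\mathbb E\,x_r(S'_\sigma\cup\{r\})$. The set $S'_\sigma$ contains each request independently with probability $t/2$, so $\mathbb E\,x(S'_\sigma)=(t/2)y$. Hence $\|y\|\le B'$, and Lemma 2 gives
$$\big(1-C/\sqrt{tB}\big)\Pi\le p(y)\le\Pi.$$
Also $\mathbb Ef_r=(1-t)y_r$, which proves $\mathbb E\,p(f)\le\Pi$.

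Now condition on $S'_\sigma$ alone. Each other request is twice as likely to lie in $A$ as in $S''_\sigma$, independently across requests. So Lemma 1(b) applies to the trimming sweep, and $\eta_r^\sigma$ is conditionally independent of whether $r\in S$. Thus
$$\mathbb Eq_r^0\ge(1-t)\big(1-C/\sqrt M\big)y_r.$$
It remains to show that cancellation and the failure of $G$ each cost at most $C\Pi/B$.

Given $S$, flipping the coin of a request $r\in S$ shows that $g_r^\sigma\mathbf 1\{r\in S''_\sigma\}$ and $x_r(S'_\sigma)$ have the same mean. Thus $\Gamma(\ell)$ is, conditionally on $S$, an average of $N$ independent variables in $[0,n]$ with mean at most $tB'/2$. By Hoeffding's inequality, cancellation has probability at most $de^{-2N/n^2}\le1/(nB)$. Since $\sum_rp_r\le n\Pi$, it costs at most $\Pi/B$.

Finally, use $e^{-x}\le1-x/2$ on $[0,1]$. Given $S'_\sigma$, it yields
$$\mathbb E\exp\Big(-\sum_{r\in S''_\sigma,\,r\ni\ell}w_rg_r^\sigma\Big)\le\exp\big(-t\,g^\sigma(\ell)/4\big).$$
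Convexity of the exponential then gives $\mathbb E\exp(tf(\ell)/4-\Gamma(\ell))\le1$. As $f=0$ unless $\Gamma(\ell)\le tB/2+1$, we obtain
$$\Pr\big[f(\ell)>2B+4/t+4u/t\big]\le e^{-u}.$$
Remark 1 applies with $H=3M/(4t)\le CB^2$. It shows that $\mathbb E[\mathbf 1_{G^c}\,p(f)]\le C\Pi/B$, which suffices because $q^0\le f$. ∎

Lemma 4 shows that the corrections made during the packing step cost little revenue.

**Lemma 4 (Profit per phase).** The requests selected in phase $t$ have expected total fare at least $2t\big(1-C/\sqrt{tB}\big)\Pi$.

*Proof.* Condition on $\mathcal H_t$ and assume $G$. In epoch $j$, the mean (5) is at most $\mu_r:=2^{-j}tw_rf_r/(1-t)$, and $\sum_{r\ni\ell}\mu_r\le M_j$ on every leg. Lemma 1(a) gives
$$\mathbb E\theta_r^j\le C\,2^{j/2}/\sqrt{tB}.$$

Next we bound the probability that a given slot $\phi$ alarms $r$. Let $\ell_0$ be the first leg of $r$. Every set $Q$ in (4) is an intersection of members of two chains: the suffixes of $T_r(\ell_0)$, and the sets $T_r(\ell)$. Group the members of each chain by the integer part of their $\mu$-mass. This produces at most $(M+1)^2$ pairs of groups.

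For a pair of groups, let $Q^-$ be the intersection of their smallest members and $Q^+$ the intersection of their largest members. Then $\mu(Q^+\setminus Q^-)<2$. For every $Q$ arising from this pair, the left side of (4) is at most
$$V=\sum_{i\in Q^-}\Big(X_i^{j,\phi}-\frac3{2\kappa}Y_i^j\Big)+\sum_{i\in Q^+\setminus Q^-}X_i^{j,\phi}.$$
For $i\in Q^-$, apply (2) to $(X_i^{j,\phi},Y_i^j/\kappa)$ in the charging form, with $\theta=1$ and $\lambda=1/8$. Each such request contributes a factor of at most one to $\mathbb Ee^{V/8}$. Each request in $Q^+\setminus Q^-$ contributes at most $e^{\mu_i}$. Hence $\mathbb Ee^{V/8}\le e^2$. Since $M\le CB\ln B$,
$$\mathbb E\alpha_r^j\le\kappa(M+1)^2e^{2-\kappa/8}\le C/B.$$

We have $q_r^{j+1}\ge q_r^0-f_r\sum_{i\le j}(\theta_r^i+\alpha_r^i)$, so
$$\mathbb Eq_r^{j+1}\ge\mathbb Eq_r^0-Cf_r2^{j/2}/\sqrt{tB}.$$
By Remark 2, a request $r\notin S$ is selected with probability at least
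$$\sum_{j=0}^J\frac{2^{-j}t}{1-t}\,\mathbb E\big[q_r^j(1-\alpha_r^j)\big]\ \ge\ \sum_{j=0}^J\frac{2^{-j}t}{1-t}\,\mathbb Eq_r^{j+1}\ \ge\ \frac{2t}{1-t}\Big(\mathbb Eq_r^0-\frac{Cf_r}{\sqrt{tB}}\Big).$$
The last step uses $2^{-J}\le2/(tB)$. Multiply by $p_r$, sum over $r$, and take expectations over $\mathcal H_t$ on the event $G$. Lemma 3 completes the proof. ∎

Lemma 5 bounds the selected load. Beyond a fixed margin, each additional unit of load reduces the tail bound by a power of $B$. This is the source of the denominator $\log\log d$.

**Lemma 5 (Load per leg).** Let $y$ be the indicator vector of the requests selected in all phases. There is an absolute constant $C_0$ such that, for every leg $\ell$ and every $u\ge0$,
$$\Pr\Big[y(\ell)>B'+C_0\Delta+\frac{24u}{\ln B}\Big]\le e^{-u}.$$

*Proof.* All sums in this proof range over requests that use $\ell$.

*One epoch.* Fix a phase and an epoch $j$. If $\alpha_r^j=1$, let $\phi_r$ be the first slot that alarms $r$, and put $W_r^j=X_r^{j,\phi_r}-Y_r^j/2$. Otherwise put $W_r^j=0$.

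List the requests in the sweep order. Take the longest prefix over which the increments $D_r$ of the charging sweep sum to at most $48\sqrt{M_j}$. Add the next request, if there is one, and call the result $P$. Let $Q$ be the remaining suffix. Then $\theta_r^j=1$ for all $r\in Q$, and
$$\sum_{r\in P}X_r^j\le\sum_{r\in P}(1+\theta_r^j/2)Y_r^j+48\sqrt{M_j}+1.$$

Consider the selected requests of $Q$ that arrive in slot $\phi$ and are not alarmed by it. If there are any, let $r$ be the last of them in the sweep order. The set $\{i\in Q:i\prec r\}$ is a suffix of $T_r(\ell)$, so (4) fails for it. These requests therefore have total size at most
$$\frac3{2\kappa}\sum_{i\in Q}Y_i^j+\kappa+1.$$

Every other selected request of $Q$ in this epoch arrives in the first slot that alarms it. Their total size is at most $\sum_r(W_r^j+\alpha_r^jY_r^j/2)$. Since $3/2=1+\theta^j_r/2$ on $Q$, the load selected in epoch $j$ is at most
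$$\sum_r\Big(1+\frac{\theta_r^j+\alpha_r^j}2\Big)Y_r^j+\sum_rW_r^j+C\big(\sqrt{M_j}+\kappa^2\big).\tag{6}$$

*All epochs and phases.* The update rule gives
$$q_r^j-q_r^{j+1}\ge q_r^j\max\{\theta_r^j,\alpha_r^j\}\ge q_r^j\,\frac{\theta_r^j+\alpha_r^j}{2}.$$
Hence the first term of (6) telescopes:
$$\sum_{j=0}^J2^{-j}q_r^j\Big(1+\frac{\theta_r^j+\alpha_r^j}2\Big)\le\sum_{j=0}^J\big(2^{1-j}q_r^j-2^{-j}q_r^{j+1}\big)\le2q_r^0.$$
Write $W(t)=\sum_r\sum_jW_r^j$. By Lemma 3, the load selected in phase $t$ is at most
$$2tB'+C\big(\sqrt{tB}+\sqrt L+B^{1/4}\ln B\big)+W(t).$$
There are at most $\log_2B$ phases, $\sum_t2t\le1$, and $\sqrt L\ln B\le L/\ln B+\ln^3B$. Therefore
$$y(\ell)\le B'+C_0\Delta+\sum_tW(t).\tag{7}$$

*The remainder.* Put $\lambda=\ln(\kappa/2)$. By (3), $e^\lambda\ge4$ and $\lambda\ge(\ln B)/12$. Condition on $\mathcal H_t$ and reveal the requests as in Remark 2.

After the first epoch that alarms $r$, its selection probability is zero. So $\sum_jW_r^j$ either is known in advance to be zero, or equals $X-Y/2$, where $X=X_r^{j,\phi}$ and $Y=Y_r^j$ for indices $j,\phi$ determined before $r$ is revealed. In the second case $XY=0$, and convexity gives
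$$e^{\lambda(X-Y/2)}\le1+(e^\lambda-1)X-(1-e^{-\lambda/2})Y\le1+\frac{\kappa X-Y}2.$$
By (5), the right side has conditional mean one. Thus $\mathbb E[e^{\lambda W(t)}\mid\mathcal H_t]\le1$.

The variable $W(t)$ is determined by $\mathcal H_{4t}$. Split the phases into two classes, each containing every second phase. By successive conditioning, $\mathbb E\exp(\lambda\sum W(t))\le1$ within each class. The Cauchy–Schwarz inequality gives $\mathbb E\exp(\frac\lambda2\sum_tW(t))\le1$. Markov's inequality and (7) finish the proof. ∎

Theorem 1 combines the revenue and load estimates. With $m$ coaches, `Sweep` sends each request to an independent, uniformly random coach, and runs one copy of the policy per coach. All copies use the same arrival times.

**Theorem 1.** There is an absolute constant $C$ such that, for all $m$, $d$, $\delta$ and $n$, `Sweep` has expected revenue at least
$$\big(1-C(\sqrt\delta+\delta\Lambda)\big)\,\mathrm{LP}(\mathcal R,mB)$$
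in the random order model. In particular, $\rho^*\ge1-C(\sqrt\delta+\delta\Lambda)$.

*Proof.* Set $C_1=C_0+24$. Assume (3) and consider one coach. Since $\sum_t2t\ge1-4/\sqrt B$ and $\sum_t\sqrt t\le2$, Lemma 4 gives $\mathbb E\,p(y)\ge(1-C/\sqrt B)\Pi$.

If $\|y\|\le B$, every selected request is assigned. Our choice of $C_1$ ensures that $B'+C_0\Delta+24L/\ln B\le B$. By Lemma 5 and Remark 1 with $H=B$, the selected requests that do not fit have expected total fare at most $C\Pi/B^2$. As $\Pi\ge(B'/B)\,\mathrm{LP}(\mathcal R,B)$, the expected revenue is at least
$$(1-C\Delta/B)\,\mathrm{LP}(\mathcal R,B).\tag{8}$$

For $m$ coaches, let $\mathcal R_1,\dots,\mathcal R_m$ be the sets of requests sent to them. Given these sets, (8) applies to each coach, because the analysis uses $n$ only as an upper bound. Lemma 2 with $a=1/m$ gives
$$\sum_{i=1}^m\mathbb E\,\mathrm{LP}(\mathcal R_i,B)\ge\big(1-C/\sqrt B\big)\,\mathrm{LP}(\mathcal R,mB).$$
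The relative loss is therefore at most $C\Delta/B$.

If $\ln(16d)>B^2$, then $\Lambda\ge\sqrt{\ln(16d)}>B$ and the theorem is vacuous. Otherwise $\ln B\ge\frac12\ln\ln(16d)$, so $\Delta/B\le3\sqrt\delta+2\delta\Lambda$. This proves the theorem under (3). If (3) fails, then $\sqrt\delta+\delta\Lambda$ is bounded below by an absolute constant. The policy may then reject everything, since the claim is vacuous for large $C$. ∎

If all itineraries are known to have at most $d_0$ legs, we may replace $d$ by $d_0$. Cut the line every $d_0\lceil B\rceil$ legs with a uniformly random offset, and reject the requests that cross a cut. Each request is lost with probability at most $\delta$. On each segment, (8) holds with $L/\ln B\le\ln d_0/\ln B+4$.

**Remark 3 (Shinkansen parameters).** Theorem 1 gives no numerical guarantee for $\delta=0.06$ and $d=4$. There, the argument of Kesselheim et al. (2018) already exceeds the value $0.29$ stated by Cardonha and Raghunathan (2024).

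Reject the first $k=\lfloor qn\rfloor$ requests. At step $i>k$, solve the relaxation with capacity $mB$ on the first $i$ requests. With probability equal to the current request's coordinate, propose it to a uniformly random coach, and assign it if it fits. The proposal has expected fare at least $\mathrm{OPT}/n$.

Expose the earlier arrivals backwards. Step $i'$ proposes a conditional mean load of at most $B/i'$ to a given coach and leg, so $\mathbb E\,2^{\text{load}}\le(i/k)^B$. The proposal at step $i$ is thus blocked with conditional probability at most $2d\,(i/(2k))^B$. Summing over $i$, the asymptotic ratio is at least
$$1-q-\frac{2d}{(B+1)(2q)^B},$$
which exceeds $0.37$ for $q=0.56$.

## 5 Limits of Online Policies for CRP

This section shows that both terms in Theorem 1 are necessary when $m$ is fixed. All groups in our instances have size one, so the train holds $b=m\lfloor B\rfloor$ groups per leg. Offline, every set with at most $b$ groups per leg can be seated, because greedy interval coloring splits it into $b$ families of disjoint itineraries.

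We draw the requests independently from a common distribution. Given their multiset, the arrival order is then uniform. Hence a $\rho$-competitive policy has expected revenue at least $\rho\,\mathbb E\,\mathrm{OPT}$.

### 5.1 A Single Leg

The first bound is known (Kleinberg, 2005). For completeness we prove it with a three-fare instance of the kind used by Arlotto and Gurvich (2019).

**Proposition 1.** $\rho^*\le1-c/\sqrt b$.

*Proof.* There are $2b$ requests for the same leg. Each has fare $2$ with probability $\gamma=1/(2\sqrt b)$, and otherwise has fare $1$ or $3$ with equal probability.

A *mistake* is accepting a fare $2$ when at least $b$ fares equal $3$, or rejecting a fare $2$ when at least $b$ fares equal $1$. In the first case the optimum takes only fares $3$. In the second case it takes all fares $2$ and $3$ and fills the train. So the policy falls short of OPT by at least the number of mistakes.

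Let $i\le b$. By Chebyshev's inequality, with probability at least $1/2$ the counts of fares $1$ and $3$ before step $i$ are each at least their mean minus $\sqrt b$. Suppose that this holds and that request $i$ has fare $2$. Among the other $2b-1$ requests, each of the two counts has mean at least $b-\sqrt b$. A count therefore reaches $b$ if its future part exceeds its mean by $2\sqrt b$.

That future part is binomial with variance at least $3b/16$. By the Berry–Esseen theorem, this event has probability at least $c$ for all large $b$. Either decision on request $i$ is then a mistake with probability at least $c$. The expected number of mistakes is at least $c\gamma b/2=c\sqrt b/4$, while $\mathrm{OPT}\le3b$.

For each of the finitely many remaining values of $b$, the first request alone causes a mistake with probability bounded away from zero. ∎

### 5.2 Long Lines

The next instance uses nested intervals, following Im and Wang (2011). We add full-length requests, which put a price on the peak occupancy.

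**Proposition 2.** If $z\ge10$ is an integer and $d\ge z^{4z}$, then
$$\rho^*\le\frac{b+1}{b+1+z/10}.$$
The bound holds on instances with arbitrarily large $n$.

*Proof.* Let $k=z^4$. Identify $k^z$ consecutive legs with the leaves of a complete $k$-ary tree of depth $z$, and each node with the interval of leaves below it. A node at depth $j\ge1$ has fare $k^{-j}$, and the root has fare $2/z$.

Let $n$ be a large multiple of $z$. Each request asks for any given non-root node with probability $1/(zn)$, and for the root with the remaining probability.

*Offline revenue.* A leaf lies below a requested non-root node with probability $1-(1-1/n)^n\ge1-1/e$. The maximal requested non-root nodes are disjoint, and their total fare is the fraction of leaves that they cover. We can add $b-1$ root requests, which are available with probability tending to one. For large $n$,
$$\mathbb E\,\mathrm{OPT}\ge2(b-1)/z+0.6.\tag{9}$$

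*Online revenue.* Fix a policy. Let $V$ be the total fare and $H$ the peak load of the non-root requests it accepts. We claim that
$$\mathbb EV\le\frac2z(\mathbb EH+1).\tag{10}$$

Divide the arrivals into $z$ consecutive blocks of equal length. Let $V_{j,i}$ be the fare collected at depth $j$ in block $i$. Fix $s\in\{2,\dots,2z\}$, and consider in increasing order the depths $j\in\{1,\dots,z\}$ with $1\le s-j\le z$.

We construct a random downward path, starting at a uniform node one level above the first of these depths. Suppose that the current node $v$ has depth $j-1$. Pick uniformly one of the requests in block $s-j$ that ask for a child of $v$, and move to that child. If there is no such request, move to a uniform child. The picked requests are nested, so the policy accepts at most $H$ of them.

By symmetry, $v$ is uniform at its depth. It is determined by blocks later than $s-j$ and by our own random choices. It is therefore independent of the requests and the decisions in block $s-j$.

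For a fixed node $v$, let $N_v$ count the requests for its children in that block, and let $A_v$ count the accepted ones. The variable $N_v$ is binomial with mean $k/z^2=z^2$, so $\mathbb E|N_v-z^2|\le z$. Since $A_v\le N_v$, with the convention $0/0=0$ we have
$$\frac{A_v}{N_v}\ge\frac{A_v-|N_v-z^2|}{z^2}.$$
The probability that we pick an accepted request at depth $j$ is thus at least
$$k^{1-j}\sum_v\frac{\mathbb EA_v}{z^2}-\frac1z=z^2\,\mathbb EV_{j,s-j}-\frac1z.$$
Hence $\mathbb EH+1\ge z^2\sum_j\mathbb EV_{j,s-j}$. Summing over the $2z-1$ values of $s$ proves (10).

The policy accepts at most $b-H$ root requests. By (10), its expected revenue is at most $2(b+1)/z$. Dividing by (9) bounds its ratio by $(b+1)/(b-1+0.3z)$, which implies the claim for $z\ge10$. ∎

**Theorem 2.** There are absolute constants $c,C>0$ such that, for all $m$, $d$ and $\delta$,
$$1-\rho^*\ge c\,\min\Big\{1,\sqrt{\frac\delta m}+\frac{\delta\Lambda}m\Big\}\qquad\text{and}\qquad\rho^*\le\frac{Cm}{\delta\Lambda}.$$

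*Proof.* Let $z\ge1$ be the largest integer with $z^{4z}\le d$. Then $\ln d<4(z+1)\ln(z+1)$, so $\Lambda\le Cz$. Also $1\le b\le m/\delta$.

If $z\ge10$, Proposition 2 gives $1-\rho^*\ge c\min\{1,z/b\}$ and $\rho^*\le20b/z$. Together with Proposition 1, these prove both claims. If $z<10$, then $\Lambda$ is bounded. The first claim then follows from Proposition 1, and the second is trivial. ∎

In particular, $\rho^*\to0$ as $d\to\infty$ with $m$ and $\delta$ fixed, even for large $n$. The ratio in Theorem 1 of Cardonha and Raghunathan (2024) therefore cannot hold for all line lengths, for their policy or for any other.

## 6 Conclusions and Future Work

For a fixed number of coaches and without fairness constraints, the optimal loss of CRP in the random order model is $\Theta(\min\{1,\sqrt\delta+\delta\Lambda\})$. The cost of learning and the cost of a long line are added, whereas for general packing constraints the dimension multiplies the cost of learning.

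Two questions remain open. Our policy treats the coaches separately, so the two bounds drift apart as $m$ grows, and a policy that coordinates the coaches may narrow this gap. It would also be useful to obtain the same rate with constants small enough for real trains.
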